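# A sharp limit on disclosure in distributed convex optimization over trees, with application to Optimal Power Flow

Claude

*Autonomous unpublished manuscript*

***Abstract*— Rival operators in a power network would like to reach the optimal flow while telling each other nothing beyond the result. We determine how closely this can be approached for convex problems whose regions are connected over a tree and share $d$ real variables on each tie-line. Disclosure is measured by mutual information conditioned on the exact flow and price. When the optimum is smooth and nondegenerate, we give an algorithm that attains accuracy $\varepsilon$ and discloses at most $(d(d+1)/2+o(1))\log\log(1/\varepsilon)$ nats across each tie-line. We then prove that, for a family of quadratic costs, no algorithm improves on this, constant included, whatever noise, auxiliary variables or finite number of bits it uses. For $d=1$ the family is realized by an Optimal Power Flow problem with two generators. Without the smoothness assumption, disclosure of order $\log(1/\varepsilon)$ can be necessary.**

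***Index Terms*— distributed algorithms, optimization, power systems, privacy, information theory**

## I. INTRODUCTION

The Optimal Power Flow (OPF) problem asks for the cheapest pattern of generation that serves the loads of a grid within its physical limits. When the grid is divided among competing operators, each regards its costs and its network as confidential. This is one of the main reasons for interest in distributed methods [1]–[3]. Devane and Lestas [1], [2] studied the semidefinite relaxation [4] for regions joined over a tree. They showed that plain dual decomposition can fail, and that regularization by local auxiliary variables restores convergence in continuous time without extra messages.

Keeping data local does not keep it secret, however, because the messages depend on it. The question behind their work therefore remains: how much must rivals reveal, beyond the optimal flows and prices, in order to find them?

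Earlier work gives partial answers. A class of noisy algorithms is shown in [5] not to be differentially private, by comparing problems with different solutions. In [6] leakage is measured by mutual information and bounded below by what the outputs reveal; see also [7]. Kushilevitz [8] characterized the finite functions that two parties can compute with no additional disclosure, and the additional disclosure was quantified for discrete problems in [9]–[11]. In particular, [10] gives an average privacy ratio linear in the word length for comparing two uniformly distributed numbers. For two parties with smooth strongly convex costs in fixed dimension, order $\log(1/\varepsilon)$ bits of communication are necessary and sufficient [12], which also bounds the disclosure. To our knowledge, neither a smaller upper bound nor a lower bound growing with the accuracy has been published for these convex problems.

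In this paper we show that, for uniformly smooth and nondegenerate problems on a fixed tree, the least disclosure that can be guaranteed on a tie-line is

$$\Big(\frac{d(d+1)}2+o(1)\Big)\log\log\frac1\varepsilon .$$

Disclosure can thus be exponentially smaller than communication, but it cannot stay bounded. The operators are assumed to follow the algorithm, and their computing power is unrestricted. Cryptographic protection against computationally bounded rivals [13] is a separate matter.

Section II gives the model and the algorithm, and section III proves the upper bound. Section IV proves the matching lower bound, which is the main part of the work, and shows that smoothness is needed. Section V concludes.

## II. DISTRIBUTED ALGORITHMS

Regions $i=1,\dots,R$ are joined by tie-lines that form a tree. Each line $e$ carries a vector $x_e\in\mathbb R^d$, and the problem is

$$\text{minimize}\quad\sum_i f_i\big((x_e)_{e\ni i}\big),\tag{1}$$

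where $f_i$ is closed, proper, convex and private to region $i$. The relaxed OPF problem of [1] has this form with $d=3$. There $x_e$ lists active power, reactive power and squared voltage magnitude, and $f_i$ is the least regional cost compatible with these values. We use the following notation.

- The *solution on $e$* is $z_e=(x_e,\lambda_e)$, the optimal flow and price. Thus $(\pm\lambda_e)_{e\ni i}\in\partial f_i$ at the optimum, with the plus sign at the end of $e$ having lower index.
- A *protocol* is a finite schedule, of any length, of bits sent between neighbours. Each bit is a function of the sender's data, its private randomness and the bits it has received. The *transcript* $\Pi_e$ lists the bits crossing $e$.
- The data are random. A protocol has *accuracy* $\varepsilon$ if for each $e$ some estimate $\hat z_e(\Pi_e)$ satisfies $\mathbb E|\hat z_e-z_e|\le\varepsilon$.
- Logarithms are natural, $n=\log(1/\varepsilon)$ and $D=d(d+1)/2$.

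Let $A$ and $B$ be the data on the two sides of $e$. As is usual in the study of private computation [9], [11], we define the *disclosure* on $e$ by

$$\mathcal D_e=I(A;\Pi_e\mid B,z_e)+I(B;\Pi_e\mid A,z_e).\tag{2}$$

It is what the two sides learn about each other beyond what a trusted arbiter announcing $z_e$ would tell them.

If $A$ and $B$ are independent, then the two sides, including their private randomness, remain independent given any initial part of $\Pi_e$. In that case, if both ends can privately estimate $z_e$ with mean error $\varepsilon$, the conditional mean of either estimate given $\Pi_e$ has mean error at most $3\varepsilon$. Requiring a public estimate therefore loses no generality.

Our algorithm uses the regularized regional problem of [1], with unit weight and with the price and auxiliary variable combined into one vector $s$. Following [14], put

$$S_i(s)=2\operatorname*{argmin}_x\big\{f_i(x)+\tfrac12|x-s|^2\big\}-s .$$

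Let $w=(w_{ij})$ be indexed by ordered pairs of neighbours, and let $S(w)_{ij}$ be the component of $S_i((w_{li})_l)$ on the line to $j$. The map $S$ is nonexpansive. Its fixed points correspond to solutions through $w_{ij}=x_e-\lambda_e$ and $w_{ji}=x_e+\lambda_e$ for $e=\{i,j\}$, $i<j$.

*Assumption 1:* For a known constant $C_0$, the map $S$ has a fixed point $w^*$ with $|w^*|\le C_0$. Its Jacobian exists and is $C_0$-Lipschitz within distance $1/C_0$ of $w^*$, and $\|(\mathrm{Id}-S'(w^*))^{-1}\|\le C_0$.

The solution is then unique, since the set of fixed points is convex and $w^*$ is isolated. The assumption holds for uniformly strongly convex costs with bounded Lipschitz Hessians and bounded solutions. It permits active constraints if the regional responses stay smooth. It excludes degenerate cases such as the low-load example of [1].

The Newton system $\Delta=r+S'(w^*)\Delta$ can be solved by passing messages along the tree, as in [15]. For an ordered pair $(i,j)$, let $\mathcal N$ be the set of other neighbours of $i$, and let $J$ be the symmetric Jacobian of $S_i$. Write $\Gamma_{\mathcal N}=\operatorname{diag}(\Gamma_{li})$, $t_{\mathcal N}=(t_{li})$ and $r_{\mathcal N}=(r_{il})$, where $l\in\mathcal N$. Starting at the leaves, define

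$$G_{ij}=J_{j\mathcal N}(\mathrm{Id}-\Gamma_{\mathcal N}J_{\mathcal N\mathcal N})^{-1},\qquad \Gamma_{ij}=J_{jj}+G_{ij}\Gamma_{\mathcal N}J_{\mathcal Nj},\tag{3}$$

$$t_{ij}=r_{ij}+G_{ij}(\Gamma_{\mathcal N}r_{\mathcal N}+t_{\mathcal N}).\tag{4}$$

Each $\Gamma_{ij}$ is symmetric, and substitution gives

$$\Delta_{ij}-\Gamma_{ij}\Delta_{ji}=t_{ij},\qquad \Delta_{ji}-\Gamma_{ji}\Delta_{ij}=t_{ji}.\tag{5}$$

Algorithm 1 uses deliberately coarse matrices in this recursion and hides the resulting errors in noise. Decaying noise is a familiar privacy device [16]. Here each region also tops up the noise it receives to a publicly known level, so that the covariance reveals nothing. The public constants $\nu_{ij}$ are chosen, in the order of the recursion, large enough that $\Sigma_{ij}\succeq\mathrm{Id}$.

---

**Algorithm 1** Noisy refinement with parameters $(\eta,k_{\max})$.

1. Each region evaluates its Jacobian at the current $w$ and runs (3), rounding the $D$ free entries of each $\Gamma_{ij}$ to multiples of $\eta$ before sending them. Call the results $\hat G_{ij},\hat\Gamma_{ij}$, and put
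$$\Sigma_{ij}=\nu_{ij}\mathrm{Id}-\hat G_{ij}\operatorname{diag}(\nu_{li}\mathrm{Id})_{l\in\mathcal N}\,\hat G_{ij}^T .$$

**for** $k=0,\dots,k_{\max}-1$, with $\sigma=2^{-k}\eta$, **do**

2. Solve the regional problems to obtain $r=S(w)-w$.
3. In the order of the recursion, send
$$\hat t_{ij}=r_{ij}+\hat G_{ij}(\hat\Gamma_{\mathcal N}r_{\mathcal N}+\hat t_{\mathcal N})+\sigma\Sigma_{ij}^{1/2}\xi_{ij},$$
rounded to multiples of $\sigma n^{-6}$. Each $\xi_{ij}$ is a fresh standard Gaussian vector conditioned on $|\xi_{ij}|\le\log n$.
4. On each line solve (5) with $\hat\Gamma,\hat t$, and add the result to $(w_{ij},w_{ji})$.

**end for**

---

**Algorithm 2** Distributed solution of (1) with small disclosure.

Put $\eta_1=(\log n)^{-3}$ and $\eta_2=n^{-1/2}(\log n)^{-2}$.

1. From $w=0$, take $O(\log(1/\eta_1))$ steps of $w\leftarrow(w+S(w))/2$, rounding to multiples of $\eta_1^2$.
2. Run Algorithm 1 with parameters $(\eta_1,\lceil\log n\rceil)$.
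3. Run Algorithm 1 with parameters $(\eta_2,\lceil2n\rceil)$.

---

## III. GUARANTEED DISCLOSURE RESULT

Constants in this section depend only on the tree, $d$ and $C_0$.

*Theorem 1:* Let the data have any distribution over problems satisfying Assumption 1, and let $\varepsilon$ be sufficiently small. Then Algorithm 2 has the following properties on every tie-line.

1) *Accuracy:* It always finds $z_e$ within $\varepsilon$, using $O(n\log n)$ bits.
2) *Disclosure:* $\mathcal D_e\le D\log n+O((\log\log n)^2)$.

*Proof:* 1) Since $\|S'(w^*)\|\le1$, every vector $v$ satisfies

$$2v^T(\mathrm{Id}-S'(w^*))v\ge|(\mathrm{Id}-S'(w^*))v|^2\ge C_0^{-2}|v|^2 .$$

Every principal submatrix of $\mathrm{Id}-S'(w^*)$ therefore has an inverse of norm at most $2C_0^2$. The matrices inverted in (3) and (5) are Schur complements of such submatrices, so their inverses obey the same bound. Hence, if Algorithm 1 starts within $\eta$ of $w^*$, then $\hat G$ and $\hat\Gamma$ are bounded and lie within $O(\eta)$ of the exact $G$ and $\Gamma$.

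The map $T=(\mathrm{Id}+S)/2$ satisfies $|Tw-w^*|^2\le|w-w^*|^2-|Tw-w|^2$. By Assumption 1, it reduces the distance to $w^*$ by a factor $1-c$ in a ball of fixed radius $r_0$. Outside that ball it reduces the distance by at least $cr_0$, by nonexpansiveness and comparison with the point where $[w^*,w]$ leaves the ball. Rounding errors accumulate at most additively. Step 1 of Algorithm 2 thus attains error $\eta_1$ with $O((\log\log n)^2)$ bits per line.

In Algorithm 1, put $\Delta=w^*-w$. We claim that $|\Delta|\le C_1\sigma\log n$ at the start of each round, for a large constant $C_1$. This holds initially. Suppose it holds in some round, and let $\bar t$ be the messages that would be sent in step 3 without noise or rounding. Since $\Delta=r+S'(w^*)\Delta+O(|\Delta|^2)$ and $|r|\le2|\Delta|$, equation (5) gives

$$\big|\bar t_{ij}-(\Delta_{ij}-\hat\Gamma_{ij}\Delta_{ji})\big|=O(\eta|\Delta|+|\Delta|^2)=O(C_1^2\eta\sigma\log^2n).\tag{6}$$

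Noise and rounding add $O(\sigma\log n)$, with a constant independent of $C_1$. The error after step 4 is at most a constant times the sum of these terms. As $\eta\log n\to0$, the claim follows by induction.

Steps 2 and 3 of Algorithm 2 therefore end with errors below $\eta_2$ and $\varepsilon$, respectively. Each $\hat t_{ij}$ has size $O(\sigma\log n)$, so it lies in a public alphabet of size $n^{O(1)}$. This gives the bit count.

2) Expand $I(A;\Pi_e\mid B,z_e)$ over the messages by the chain rule. Messages from the side of $B$ contribute nothing. Step 1 of Algorithm 2 contributes $O((\log\log n)^2)$. The two matrices sent from the side of $A$ contribute at most

$$D\log(1/\eta_1)+D\log(1/\eta_2)+O(1)=\tfrac D2\log n+O(\log\log n).$$

Consider a message $\hat t_{ij}$, and condition on all data and on everything before its round. The opposite message $\hat t_{ji}$ is then independent of it. Without truncation and rounding in step 3, induction along the tree and the choice of $\Sigma_{ij}$ would give $\hat t_{ij}$ exactly the Gaussian law with mean $\bar t_{ij}$ and covariance $\nu_{ij}\sigma^2\mathrm{Id}$.

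Rounding the incoming messages shifts each conditional mean by $O(\sigma n^{-6})$, while the fresh noise has covariance at least $\sigma^2\mathrm{Id}$ before truncation. Truncation changes its law by $e^{-\Omega(\log^2n)}$. The actual message is therefore within total variation $O(n^{-6})$ of the above Gaussian rounded to the alphabet. By continuity of entropy, replacing it by that rounded Gaussian changes its contribution by $O(n^{-6}\log n)$.

Now $\Delta_{ij}-\hat\Gamma_{ij}\Delta_{ji}$ is a function of $z_e$ and the earlier part of $\Pi_e$. The contribution of the rounded Gaussian is thus at most the expected relative entropy between Gaussians of covariance $\nu_{ij}\sigma^2\mathrm{Id}$ centred at $\bar t_{ij}$ and at this vector. By (6), that is $O(\eta^2\log^4n)$. The sum over all rounds of both runs is $O(1)$. Adding the same bound for the other direction completes the proof. ∎

Informally, $n$ noisy rounds determine each of $2D$ curvature parameters to precision $n^{-1/2}$. We next show that no other mechanism avoids this total cost.

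## IV. EXAMPLES

### A. Formulation of the example

Let $\mathcal H$ be the set of symmetric $d\times d$ matrices within operator-norm distance $\kappa\le1/2$ of the identity. For every tie-line, independently draw $H,K$ uniformly from $\mathcal H$ and $a,b$ uniformly from $[0,1]^d$. The line contributes $\frac12x_e^THx_e+a^Tx_e$ to the cost at its lower-index end, and $\frac12x_e^TKx_e-b^Tx_e$ at the other end. Its solution $z=(x,\lambda)$ is determined by

$$\lambda-Hx=a,\qquad\lambda+Kx=b.\tag{7}$$

These problems satisfy Assumption 1 with a common $C_0$.

*Theorem 2:* There is an absolute constant $\kappa_0>0$ with the following property. Fix $d\ge1$ and $0<\kappa\le\kappa_0$. Then every protocol of accuracy $\varepsilon$ for this example satisfies, on every tie-line:

1) *Disclosure to an eavesdropper:* $I(H,K;\Pi_e)\ge(D-o(1))\log n$.
2) *Disclosure between rivals:* $\mathcal D_e\ge(D-o(1))\log n$.

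Here $o(1)\to0$ as $\varepsilon\to0$, uniformly over protocols.

For $d=1$, take two single-bus regions with quadratic generation costs, a lossless tie-line and nonbinding limits. The optimal active flow and its price then obey (7), and either operator can calculate the price from the flow. Even in this OPF problem, agreeing on the flow discloses at least $(1-o(1))\log\log(1/\varepsilon)$ nats. For $d>1$ the theorem concerns the convex model (1), and we do not claim that every matrix in $\mathcal H$ arises from a physical network.

### B. Analytical study

The proof has three parts. A protocol that discloses little must locate $z$ gradually, through many scales. At each of these scales it produces some evidence about $H$ or $K$. The accumulated evidence forces the plausible values of $H$ and $K$ into approximately polar sets, whose volumes have a small product.

Fix a line and drop its subscript. Write $A=(H,a)$ and $B=(K,b)$, treating all other coefficients as private randomness of the two sides. Constants $c,C>0$ depend only on $d$ and $\kappa$, and $n$ is large. We begin with two modifications of the protocol.

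*Weak bits* (compare [17]). The speaker repeats each intended bit many times, flipping each copy with probability $1/3$, and both sides continue from the majority value. Given the intended and decoded strings, the new transcript is independent of the data. These strings have a fixed finite alphabet, and under the natural coupling both equal the old transcript with probability tending to one. With enough repetitions, therefore, the information rises by at most $1$ and the mean error is at most $2\varepsilon$.

Every bit now has conditional probability in $[1/3,2/3]$. Consequently, *one bit multiplies any posterior density of the data by a factor in $[1/2,2]$.*

*Resampled intercepts.* Divide $[0,1]^d$ into cubes of side $1/\lceil1/\varepsilon\rceil$. Before starting, each side replaces its intercept by a fresh uniform point of the same cube. The law of $(H,K,\Pi)$ is unchanged, the bits remain weak, and the mean error is $O(\varepsilon)$. The differential entropies now satisfy

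$$h(z\mid\Pi)\le2d\log\varepsilon+C,\qquad h(z\mid H,K,\Pi)\ge2d\log\varepsilon-C.$$

Hence $I(H,K;\Pi,z)\le I(H,K;\Pi)+C$. For part 1) it suffices to prove

$$I(H,K;\Pi,z)\ge(D-o(1))\log n\tag{8}$$

for the modified protocol. We assume from now on that the left side is at most $D\log n$, since otherwise (8) holds.

Given an initial part of the transcript, $A$ and $B$ are independent, with densities $\alpha$ and $\beta$. Put

$$\bar\alpha(z)=\int\alpha(H,\lambda-Hx)\,dH,\qquad g_A(H)=\frac{\alpha(H,\lambda-Hx)}{\bar\alpha(z)},$$

and define $\bar\beta$ and $g_B$ in the same way from $\beta(K,\lambda+Kx)$. The posterior density of $(H,K,z)$ is $\alpha\beta\det(H+K)$. Up to constant factors, therefore, $\bar\alpha\bar\beta$ is the density of $z$, and $g_A,g_B$ are the densities of $H,K$ given $z$. Set

$$\Lambda=\log^2n,\quad\delta=(\log n)^{-1/2},\quad m=\lceil n\rceil,\quad\ell=\lceil\log^3n\rceil,\quad r_j=m^{-2j\ell}.$$

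At any stopping time of the transcript, our assumption gives $\mathbb E\log g_A(H)\le D\log n+C$. The negative part of $\log g_A(H)$ has bounded mean because $\mathcal H$ is bounded. The same holds for $g_B$, so Markov's inequality gives

$$\mathbb P\big(\max\{g_A(H),g_B(K)\}>e^{\Lambda/2}\big)=O(\delta^2).\tag{9}$$

Let $N$ be the largest integer with $r_{N+1}\ge\sqrt\varepsilon$, so that $N\asymp n/\log^4n$. Let $T_j$ be the first time that the posterior of $z$, given the transcript alone, puts mass at least $1-\delta$ on some closed ball of radius $r_j$. Call its centre $c_j$. If there is no such time, let $T_j$ be the end of the protocol and put $c_j=\hat z$. These times are nondecreasing in $j$.

*Lemma 1:* For each $1\le j\le N+1$, with probability $1-O(\delta)$, we have $|z-c_j|\le r_j$ and the conditional density of $z$ given $(H,K,\Pi_{\le T_j})$, evaluated at the true $z$, is at most $e^{9\Lambda}r_j^{-2d}$.

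*Proof:* The accuracy bound shows that no such ball is ever found with probability at most $C\varepsilon/(\delta r_j)=o(\delta)$. This proves the first assertion.

For the second, draw $(\tilde A,\tilde B)$ independently from the posterior at $T_j$. Writing $z(\cdot,\cdot)$ for the solution of (7), put

$$R_A=|x(\tilde A,B)-x|,\qquad R_B=|x(A,\tilde B)-x|.$$

Substituting $z$ into the equations for $\tilde A$ and $\tilde B$ leaves residuals $O(R_A)$ and $O(R_B)$. Thus

$$|z(\tilde A,\tilde B)-z|\le C(R_A+R_B).\tag{10}$$

We claim that, with probability $1-O(\delta^2)$,

$$\alpha(A)R_B^d\le e^{2\Lambda},\qquad\alpha(A)(R_A+\varepsilon)^d\ge e^{-\Lambda},\tag{11}$$

and the same inequalities hold with the sides exchanged.

The first inequality is a form of the bush argument [18]. Write $\tilde z=z(A,\tilde B)=(\tilde x,\lambda+H(\tilde x-x))$. Given the transcript, $(H,z,\tilde x)$ has density at most $C\alpha(A)\bar\beta(z)\bar\beta(\tilde z)$. By (9), outside an event of probability $O(\delta^2)$ we have $\alpha(A)^2\le e^\Lambda\bar\alpha(z)\bar\alpha(\tilde z)$. The expectation of $\alpha(A)R_B^d$ outside that event is at most

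$$Ce^\Lambda\iiint(\bar\alpha\bar\beta)(z)\,(\bar\alpha\bar\beta)(\tilde z)\,|\tilde x-x|^d\,dH\,d\tilde x\,dz\le Ce^\Lambda .$$

Here we used that $H\mapsto Hv$ sends volume on $\mathcal H$ to a measure of density at most $C|v|^{-d}$. Markov's inequality gives the first part of (11).

For the second part, fix $B$ and $\tilde A$. For each $H$, the map $a\mapsto x$ is affine and uniformly bi-Lipschitz. The failure probability is therefore at most

$$e^{-\Lambda}\iint(R_A+\varepsilon)^{-d}\,da\,dH\le Cne^{-\Lambda}.$$

This proves the claim.

Suppose that all four inequalities hold and that $R_B\ge cr_j$. Using $r_j\ge\sqrt\varepsilon$, we obtain successively

$$\alpha(A)\le Ce^{2\Lambda}r_j^{-d},\qquad R_A^d\ge ce^{-3\Lambda}r_j^d,\qquad\beta(B)\le Ce^{5\Lambda}r_j^{-d}.$$

Thus $\alpha(A)\beta(B)\le Ce^{7\Lambda}r_j^{-2d}$. The same conclusion holds if $R_A\ge cr_j$.

When the ball is found, $T_j>0$ because $z$ has bounded prior density. One bit earlier, every ball of radius $r_j$ had a complement of mass greater than $\delta$. At $T_j$ that mass is still greater than $\delta/2$. By (10), given the transcript up to $T_j$ and $(A,B)$, we have $\max\{R_A,R_B\}\ge cr_j$ with probability at least $\delta/2$. The bound on $\alpha(A)\beta(B)$ can therefore fail only with probability $O(\delta^2)/\delta+o(\delta)=O(\delta)$.

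Finally, the posterior density of $(H,K)$ at its true value is at least $e^{-\Lambda}$, except with probability $Ce^{-\Lambda}$. Dividing by it proves the lemma. ∎

Call stage $j\le N$ *orderly* if the conclusions of Lemma 1 hold for both $j$ and $j+1$. Let $\mathcal G$ be the event that all but at most $\sqrt\delta N$ stages are orderly. Then $\mathbb P(\mathcal G)=1-o(1)$.

The next lemma supplies the evidence gained in one stage. For $k\in\{1,2\}$, put $Q=[0,1)^k$ and $Q^\circ=[1/40,39/40]^k$.

*Lemma 2:* There are absolute constants $s_0\in(0,1/20)$ and $\gamma_0,c>0$ with the following property. Let $\mu_1,\mu_2$ be probability measures on $Q$, the second with density $q$. Suppose that

$$\mu_1(Q^\circ)\ge\tfrac12,\qquad\lambda_{\min}(\operatorname{Cov}\mu_1)\le s_0,\qquad\operatorname{Cov}\mu_2\succeq\tfrac{s_0}2\mathrm{Id}.$$

Let $\mu'$ be a probability measure on $Q\times Q$ with density proportional to $p'(y_1+\gamma Oy_2)q(y_2)$, where $p'\ge0$ is arbitrary, $O$ is orthogonal and $m^{-1/2}\le\gamma\le\gamma_0$. Then the laws that $\mu_1\otimes\mu_2$ and $\mu'$ induce on the subcubes of side $1/m$ are at total variation distance at least $c\gamma$.

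*Proof:* Fix a smooth function $0\le\psi\le1$ that equals $1$ on $Q^\circ$ and is supported in $[1/80,79/80]^k$, with $|\nabla\psi|\le C_\psi$ for an absolute constant $C_\psi\ge1$. Put $\theta=1/(20C_\psi)$ and $s_0=\theta^2/4$.

Let $\bar y_1,\bar y_2$ be the means of $\mu_1,\mu_2$, and let $e$ be a unit vector in whose direction $\mu_1$ has variance at most $s_0$. Define

$$\phi(y)=\psi(y)\,\theta\tanh\big(e^T(y-\bar y_1)/\theta\big).$$

By Chebyshev's inequality, the part of $Q^\circ$ where $|e^T(y-\bar y_1)|\le\theta$ has $\mu_1$-mass at least $1/4$. Since $\operatorname{sech}^2(1)>0.4$,

$$e^T\mathbb E_{\mu_1}\nabla\phi\ge0.1-\theta C_\psi=1/20 .$$

Let $\xi$ be the unit vector along $O^T\mathbb E_{\mu_1}\nabla\phi$, and put

$$\Psi(y_1,y_2)=\phi(y_1+\gamma Oy_2)\,\xi^T(y_2-\bar y_2).$$

If $\sqrt2\gamma<1/80$, the integral of $(p'\phi)(y_1+\gamma Oy_2)$ over $y_1\in Q$ does not depend on $y_2$. Hence $\mathbb E_{\mu'}\Psi=0$. On the other hand, Taylor expansion gives

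$$\mathbb E_{\mu_1\otimes\mu_2}\Psi\ge\gamma\,|\mathbb E_{\mu_1}\nabla\phi|\;\xi^T(\operatorname{Cov}\mu_2)\xi-C\gamma^2\ge\gamma s_0/40-C\gamma^2 .$$

The function $\Psi$ is bounded and Lipschitz with absolute constants. Rounding to subcubes therefore changes either expectation by at most $C/m\le C\gamma^2$. A small enough $\gamma_0$ proves the result. ∎

Choose $\kappa_0\le1/2$ with $\kappa_0/(1-\kappa_0)\le\gamma_0$. For $H,K,H',K'\in\mathcal H$, let $P,P_A,P_B$ be the laws of $(z,\Pi)$ given the curvatures $(H,K)$, $(H',K)$ and $(H,K')$, respectively. Let $L_A,L_B$ be the ratios of the densities of $P_A,P_B$ to that of $P$. Put

$$E=(H'+K)^{-1}(H'-H),\qquad F=(H+K')^{-1}(K'-K),\qquad\tau=\frac{\log^7n}n .$$

*Lemma 3:* If the spectral radius of $EF$ is at least $\tau$, then

$$P\big(\mathcal G,\ L_A\ge e^{-\Lambda},\ L_B\ge e^{-\Lambda}\big)\le CNe^{-\Lambda}.$$

*Proof:* Write the spectral radius as $\gamma^2$. Since $\|E\|,\|F\|\le\kappa/(1-\kappa)$, we have $m^{-1/2}\le\gamma\le\gamma_0$.

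1) *Coordinates.* Put $x=u+v$ and $\lambda=Hv-Ku$. Under $P$ the intercepts are $a=-(H+K)u$ and $b=(H+K)v$. Under $P_A$ the first becomes $-(H'+K)(u+Ev)$, and under $P_B$ the second becomes $(H+K')(v+Fu)$. Given any initial part of the transcript, the three densities of $(u,v)$ are therefore proportional to expressions

$$p(u)q(v),\qquad p'(u+Ev)q(v),\qquad p(u)q'(v+Fu).\tag{12}$$

Take an eigenvector of $EF$ for an eigenvalue of largest modulus, or its real and imaginary parts if the eigenvalue is not real. This gives an injective $d\times k$ matrix $U$, with $k\le2$, such that $EFU=\gamma^2UO$ for an orthogonal $O$. With $V=FU/\gamma$ we have

$$EV=\gamma UO,\qquad FU=\gamma V.$$

Rescale so that $\max\{\|U\|,\|V\|\}=1$. Write $u=u_0+Uy_1$ and $v=v_0+Vy_2$, with $u_0,v_0$ orthogonal to the respective ranges.

A *cell of level $i$* is the set of $z$ obtained by fixing $(u_0,v_0)$ and restricting $(y_1,y_2)$ to a grid cube of side $m^{-i}$. The cells form nested partitions, and those of level $i$ have diameter at most $Cm^{-i}$.

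Condition on a cell and on an initial part of the transcript, and rescale the cube to $Q\times Q$. By (12), the law under $P$ is a product $\mu_1\otimes\mu_2$. The law under $P_A$ has the form in Lemma 2, as does the law under $P_B$ with the indices exchanged. Call the cell *flat* if, under $P$, the law of the next-level cell is within total variation $1/100$ of uniform.

2) *An observer.* We reveal $(z,\Pi)$ gradually. In stage $j$, an observer does the following.

- It reads the transcript up to $T_j$ and is told the cell of level $2j\ell$. While its current cell is not flat, it is told the next one. It abandons the stage after $\ell$ cells that are not flat.
- On finding a flat cell, it reads further bits until $\operatorname{Cov}\mu_1$ or $\operatorname{Cov}\mu_2$ has an eigenvalue below $s_0$, or until $T_{j+1}$.
- It is then told the next-level cell. We call this observation the *test*.

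After stage $N$ it is told all of $(z,\Pi)$. Its decisions depend only on its past observations and the four fixed matrices, so its conditional laws are those described in part 1). We bound the number of stages that fail in each of three ways. We shall use the fact that two laws at total variation distance $t$ have affinity $\int\sqrt{d\mu\,d\mu'}\le e^{-t^2/2}$.

3) *Abandoned stages.* Let $\rho$ be the density of $z$ under $P$ at time $T_j$. Let $\rho_i$ be its average over the level-$i$ cell containing $z$, and put $i_0=2j\ell$.

Given the level-$i$ cell, the mean of $\sqrt{\rho_i/\rho_{i+1}}$ is the affinity between the law of the next cell and the uniform law. It is at most $e^{-c}$ if the cell is not flat. Hence

$$\mathbb E_P\Big[\sqrt{\rho_{i_0}/\rho_{i_0+\ell}}\ ;\ \text{stage $j$ is abandoned}\Big]\le e^{-c\ell}.\tag{13}$$

Since $\mathbb E_P(\rho_{i_0+\ell}/\rho)\le1$, we have $\rho_{i_0+\ell}\le e^\Lambda\rho$ except with probability $e^{-\Lambda}$. The level-$i_0$ cells that meet the ball of radius $r_j$ about $c_j$ occupy volume at most $Cr_j^{2d}$. Those among them with $\rho_{i_0}<e^{-\Lambda}r_j^{-2d}$ therefore have probability at most $Ce^{-\Lambda}$.

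Outside these two exceptional events, an orderly stage has $\rho_{i_0}/\rho_{i_0+\ell}\ge e^{-11\Lambda}$. By (13) and $\ell/\Lambda\to\infty$, the probability that any orderly stage is abandoned is at most $CNe^{-\Lambda}$.

4) *Stages that drift to the boundary.* A flat cell gives $Q^\circ\times Q^\circ$ mass at least $0.95^4-0.01-o(1)>3/4$. This mass is a martingale while bits are read. Just before the test it is therefore below $1/2$ with conditional probability at most $1/2$. By the Azuma–Hoeffding inequality, this happens in at most $2N/3$ stages, except with probability $e^{-cN}$.

5) *Stalled stages.* Suppose the observer reaches $T_{j+1}$ with both covariances at least $s_0\mathrm{Id}$. Its cell has level below $(2j+1)\ell$, and one of $U,V$ has norm one. In rescaled coordinates, the subcells that meet the ball of radius $r_{j+1}$ about $c_{j+1}$ thus lie in a slab of width $O(1/m)$.

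The covariance bound leaves mass at least $s_0/3$ outside this slab. With at least that conditional probability, the test shows that the stage is not orderly. On $\mathcal G$ this can happen in at most $\sqrt\delta N$ stages. By Azuma–Hoeffding again, the probability that $\mathcal G$ holds and more than $N/20$ stages stall is at most $e^{-cN}$.

6) *Accumulation of evidence.* On $\mathcal G$, outside the exceptional events above, at least $N/4$ stages fail in none of these ways.

In a flat cell both covariances are at least $(1/12-0.02-o(1))\mathrm{Id}\succ s_0\mathrm{Id}$. One bit reduces a variance by at most half. Just before the test in each remaining stage, therefore, both covariances are at least $(s_0/2)\mathrm{Id}$, one has an eigenvalue below $s_0$, and $\mu_1(Q^\circ),\mu_2(Q^\circ)\ge1/2$. By Lemma 2, the law of the test under $P$ differs by at least $c\gamma$ from its law under $P_A$ or under $P_B$, according to which covariance has the small eigenvalue.

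Let $N_A,N_B$ count these two kinds of stage. The kind is known before the test. The ratio $L_A$ is the product of the conditional likelihood ratios of the successive observations, and is zero if they become impossible under $P_A$. The square root of each factor has conditional $P$-mean at most $1$, and at most $e^{-c\gamma^2}$ at a test counted by $N_A$. Consequently

$$\mathbb E_P\big[\sqrt{L_A}\,e^{c\gamma^2N_A}\big]\le1 .$$

Since $\gamma^2N\ge c\log^3n$, this gives $P(N_A\ge N/8,\ L_A\ge e^{-\Lambda})\le e^{-\Lambda}$. The same holds for $B$, and the lemma follows. ∎

The last ingredient is an elementary relative of the Blaschke–Santaló inequality.

*Lemma 4:* Let $X,Y$ be independent and uniform on sets $\mathcal X,\mathcal Y\subset\mathbb R^D$ of finite positive volume. If $\mathbb P(|X^TY|>s)<(2D(D+1))^{-2}$, then $\operatorname{vol}\mathcal X\operatorname{vol}\mathcal Y\le Cs^D$.

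*Proof:* Draw $X_1,\dots,X_{D+1}$ independently. With probability at least $1/(D+1)$, the first $D$ have the largest absolute determinant among all choices of $D$ vectors. Cramer's rule then puts $X_{D+1}$ in $\{\sum_{i\le D}t_iX_i:|t_i|\le1\}$, a set of volume $2^D|\det(X_1,\dots,X_D)|$. Hence

$$\mathbb P\big(|\det(X_1,\dots,X_D)|>c\operatorname{vol}\mathcal X\big)\ge\frac1{D+1}-2^Dc\ge\frac1{2(D+1)}$$

for small $c$. The same holds for independent $Y_1,\dots,Y_D$. With positive probability both determinant bounds hold and all $D^2$ products satisfy $|X_i^TY_j|\le s$. The product of the two determinants is $\det(X_i^TY_j)$, whose modulus is then at most $D!\,s^D$. ∎

*Proof of Theorem 2:* 1) At the end of the protocol define

$$\mathcal T_A=\{H':g_A(H')\ge e^{-\Lambda/3}\},\qquad\mathcal T_B=\{K':g_B(K')\ge e^{-\Lambda/3}\}.$$

The set $\mathcal T=\mathcal T_A\times\mathcal T_B$ is determined by $(z,\Pi)$, and it contains $(H,K)$ with probability $1-O(e^{-\Lambda/3})$. Moreover,

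$$L_A=\frac{g_A(H')\det(H'+K)}{g_A(H)\det(H+K)},$$

and similarly for $L_B$. By (9), with probability $1-o(1)$, every $(H',K')\in\mathcal T$ has $L_A,L_B\ge e^{-\Lambda}$.

The event $\mathcal G$ does not depend on $(H',K')$. Integrate Lemma 3 over these alternatives and apply Markov's inequality. With probability $1-o(1)$, all pairs in $\mathcal T$ outside a set of volume $e^{-\Lambda/2}$ then satisfy $|\operatorname{tr}EF|\le d\tau$.

Put $M=H+K$. We have $\operatorname{tr}EF=\operatorname{tr}XY$ for the symmetric matrices

$$X=\mathrm{Id}-M^{1/2}(H'+K)^{-1}M^{1/2},\qquad Y=\mathrm{Id}-M^{1/2}(H+K')^{-1}M^{1/2}.$$

The maps $H'\mapsto X$ and $K'\mapsto Y$ are uniformly bi-Lipschitz, and $\operatorname{tr}XY$ is an inner product on a space of dimension $D$. If $\operatorname{vol}\mathcal T>\tau^D$, the exceptional pairs form a fraction $O(e^{-\Lambda/2}\tau^{-D})=o(1)$ of the whole, and Lemma 4 applies. In either case $\operatorname{vol}\mathcal T\le C\tau^D$.

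The event that $(H,K)\in\mathcal T$ and $\operatorname{vol}\mathcal T\le C\tau^D$ therefore has probability $1-o(1)$. If $(H,K)$ were independent of $(z,\Pi)$, it would have probability $O(\tau^D)$. The data processing inequality gives

$$I(H,K;\Pi,z)\ge(1-o(1))D\log(1/\tau)-C=(D-o(1))\log n,$$

which is (8).

2) Return to the original protocol. Given $B$, the solution is determined by $x$. Since $x$ is bounded and has bounded density given $(B,H)$, we have $I(H;B,z)\le C$. Thus

$$I(A;\Pi\mid B,z)\ge I(H;\Pi\mid B,z)\ge I(H;\Pi)-C.$$

This is equally true when $A,B$ include the coefficients of the other lines, as in (2). The same bound holds with the sides exchanged. Finally, $H$ and $K$ are independent both before and after conditioning on $\Pi$, so $I(H;\Pi)+I(K;\Pi)=I(H,K;\Pi)$. Part 1) completes the proof. ∎

### C. Costs with irregular curvature

Strong convexity and Lipschitz marginal costs cannot replace Assumption 1. To show this, we place Kushilevitz's nonprivate pattern [8] at many scales and use standard direct-sum and stopping arguments [19], [20].

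*Theorem 3:* Let $R=2$ and $d=1$. For each sufficiently small $\varepsilon$ there is a distribution of costs, whose derivatives are continuous and piecewise linear with slopes in $[1/12,12]$, for which every protocol of accuracy $\varepsilon$ has $\mathcal D_e\ge c\log(1/\varepsilon)$. The constant $c>0$ is absolute.

*Proof:* Inside $[-3,3]^2$, place squares of side $1/2$, numbered $1$ to $5$, with centres

$$(-2,1),\quad(1,2),\quad(2,-1),\quad(-1,-2),\quad(0,0).$$

The chains $(1,2)$, $(4,5,2)$, $(4,3)$ are increasing, and the chains $(1,4)$, $(1,5,3)$, $(2,3)$ are decreasing. Each increasing chain shares exactly one square with each decreasing chain.

Put $N=\lfloor n/(2\log12)\rfloor$. The first region draws independent uniform increasing chains $A_1,\dots,A_N$. The graph of $f_1'$ runs from the lower left to the upper right corner of the large square. It crosses each square of $A_1$ between the corresponding corners, and is straight between squares. Inside those squares it repeats the construction with $A_2$, and so on, ending with diagonals. Outside the large square it has slope one.

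The graph of $-f_2'$ is built in the same way from decreasing chains $B_1,\dots,B_N$, using the other pair of corners. All slopes have modulus in $[1/12,12]$.

The intersection $z$ determines, and is determined by, the shared squares $z_i=A_i\cap B_i$. Distinct solutions are at least $c\sqrt\varepsilon$ apart, so $\Pi$ identifies all the $z_i$ except with probability $O(\sqrt\varepsilon)$. Pass to weak bits as before, increasing the disclosure by at most one. Independence of the levels gives

$$\mathcal D_e\ge\sum_{i=1}^N\big[I(A_i;\Pi\mid B_i,z_i)+I(B_i;\Pi\mid A_i,z_i)\big].\tag{14}$$

Fix $i$. The posterior of $(A_i,B_i)$ is always a product. Stop when one of its six marginal probabilities first falls below $1/4$. This happens with probability $1-O(\sqrt\varepsilon)$, since otherwise every possible $z_i$ retains probability at least $1/16$. At the stopping time all six probabilities are at least $1/8$. On one side, say that of $A$, one is below $1/4$ and another exceeds $3/8$.

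Two consecutive increasing chains in the list above therefore have probabilities differing by at least $1/16$. For each consecutive pair there is a value of $(B_i,z_i)$ that is compatible with exactly those two chains. This value has posterior probability at least $1/32$. Given it, the posterior of $A_i$ differs by at least $1/32$ in total variation from its prior, which is a fair coin. The decreasing chains have the same property. By Pinsker's inequality and data processing, every bracket in (14) is at least an absolute constant. ∎

## V. CONCLUSIONS

We have determined, to leading order, how much competing operators on a tree must disclose in order to solve a convex problem with a smooth nondegenerate optimum. Noisy Newton messages built from regularized regional problems disclose at most $(d(d+1)/2+o(1))\log\log(1/\varepsilon)$ nats on all tie-lines at once, and quadratic costs force every protocol to disclose as much. For relaxed OPF problems satisfying Assumption 1, the upper bound has coefficient $6$, while agreement on a single active flow already requires coefficient $1$. Irregular curvature can raise the disclosure to order $\log(1/\varepsilon)$.

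These results are asymptotic, and their lower-order terms have not been optimized. It remains open whether physical networks attain the coefficient $6$, and how far the additional routes in a meshed network reduce disclosure.
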